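# Learning the Price of Anarchy of Smoothed Simulation-Based Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform approximation of a simulation-based game reveals its approximate equilibria. It need not reveal the welfare of its worst or best exact equilibrium, because these quantities are discontinuous in the utilities. We show that a small Gaussian perturbation of any finite game removes this obstacle at a polynomial scale. With high probability, the welfare of the worst mixed Nash equilibrium is nearly constant on a ball whose radius is inverse polynomial in the size of the game, and no approximate equilibrium at that accuracy is noticeably worse. The same holds for the best equilibrium and for any expected-value objective, with any number of agents and strategies. Consequently, the prices of anarchy and stability of smoothed games can be learned from polynomially many samples, by an algorithm that certifies its own answer. This is so even though a smoothed game can have exponentially accurate approximate equilibria that lie near no exact equilibrium. The main tool is an isolation lemma for equilibria.

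## 1 Introduction

In empirical game-theoretic analysis (EGTA), an analyst estimates a game from noisy simulations and then solves the estimate. The purpose is often to evaluate a system. A designer wants to know how much welfare or revenue a mechanism guarantees when its participants play a Nash equilibrium.

Areyan Viqueira, Cousins, Upfal and Greenwald [1] showed that a **uniform approximation** of the utilities recovers every equilibrium, and that all false positives are approximate equilibria. They closed by identifying what this guarantee leaves out. The worst equilibrium of the estimate may be much better or much worse than the true one, so the guarantee says nothing about the **price of anarchy**.

Some assumption is needed to go further. Suppose that two agents each earn $1$ at the profile $(1,1)$, earn $t$ at $(0,0)$, and earn $0$ otherwise. The worst equilibrium has welfare $0$ when $t=0$ and welfare $2$ when $t<0$. No sample size distinguishes these cases uniformly in $t$.

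This example depends on a tie, so we ask what happens in a **smoothed game**, an arbitrary game whose expected utilities have been slightly perturbed at random. Almost every game has only regular equilibria [11], which gives consistency but no useful sample size. A game can have exponentially many equilibria, and smoothing can leave exponentially close ties in place (Proposition 2.4).

Our main result is that these ties do not affect the extremal values. In every smoothed game, the worst and best equilibrium values of an objective are, with high probability, stable under all perturbations of inverse polynomial size (Theorem 2.3). They can therefore be learned from polynomially many samples.

The proof gives each approximate equilibrium a score that rewards both a low objective value and good conditioning. If the top scorer cannot be corrected to an exact equilibrium, then the top score rises along almost all of some curve or plane of games, taken from a list fixed in advance. Few games on any one curve or plane can have this property.

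**Related Work.** The finite-sample guarantees of [1, 15] concern approximate equilibria, as do those of Fu and Lin [10] for auctions. Vorobeychik [16] studies the convergence of empirical equilibria. The closest work is that of Cousins *et al.* [8], who learn all properties that are Lipschitz in the utilities. These include optimal welfare, but not the welfare of the worst equilibrium.

Etessami and Yannakakis [9] show that, with three agents, even doubly exponentially accurate equilibria can be far from exact ones. Stability of equilibria has been studied as an assumption on the game [2, 3]. Smoothed analysis is due to Spielman and Teng [14], and has been applied to the cost of computing equilibria [5, 7]. General smoothed bounds on condition numbers [6] depend on the degree of the set of ill-posed inputs. Applied to games, such bounds and union bounds over supports lose exponential factors. Indeed, random games have exponentially many equilibria in expectation [12].

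The idea that an optimum is isolated because each line of instances contains few near-ties comes from Mulmuley, Vazirani and Vazirani [13] and from Beier and Vöcking [4]. They treat fixed discrete solutions with linear objectives and constraints. Here the solutions satisfy nonlinear equations, move with the perturbation, and can disappear.

**Outline.** Section 2 proves the stability theorem, apart from one deterministic lemma that is proved in Appendix A. Section 3 derives sample bounds, and Section 4 gives an algorithm with a certified stopping rule. Appendix B constructs smoothed games with spurious approximate equilibria.

## 2 Approximation Framework

### 2.1 Basic Game Theory

A game has $n\ge2$ agents with disjoint finite strategy sets $S_p$, each of size at least two. We identify it with its utility vector $u\in\mathbb R^N$, where $N=n\prod_p|S_p|$. The agent who owns strategy $i$ is $p(i)$.

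At a mixed profile $z$, let $V_i(z)$ be the expected utility of strategy $i$ to its owner. It does not depend on $z_{p(i)}$, and it is affine in each other agent's strategy. Let $E_\gamma(u)$ be the set of mixed profiles at which every agent has regret at most $\gamma$. If $\|u-u'\|_\infty\le\gamma$, then $E_0(u')\subseteq E_{2\gamma}(u)$ [1].

**Definition 2.1 (Objective).** For $L\ge1$, an **$L$-objective** is a function $w(u,z)=\mathbb E_{s\sim z}f(u,s)$, where $|f(0,s)|\le L$ and $|f(u,s)-f(u',s)|\le L\|u-u'\|_\infty$. Its **worst equilibrium value** is
$$W(u)=\min_{z\in E_0(u)}w(u,z).$$

Welfare is an $n$-objective. Other examples are one agent's utility, a designer's revenue, and the probability of an event. Replacing $w$ by $-w$ covers the best equilibrium.

**Definition 2.2 (Smoothed Game).** A **$\sigma$-smoothed game** is $u=u^\circ+\sigma Z$, where $u^\circ\in[-1,1]^N$ is arbitrary and $Z$ has independent standard Gaussian entries.

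### 2.2 Approximating Extremal Equilibria

**Theorem 2.3 (Approximability of Extremal Equilibria).** *There is an absolute constant $C$ with the following property. Fix an $L$-objective and $\sigma,\epsilon,\delta\in(0,1]$, and put*
$$\gamma=\left(\frac{\sigma\epsilon\delta}{NL}\right)^{C}.$$
*With probability at least $1-\delta$, a $\sigma$-smoothed game $u$ satisfies:*

1. *$w(u,z)\ge W(u)-\epsilon$ for every $z\in E_{2\gamma}(u)$;*
2. *$|W(u')-W(u)|\le\epsilon$ for every $u'$ with $\|u'-u\|_\infty\le\gamma$.*

The exponent depends neither on the number of agents nor on the number of strategies. The theorem cannot be proved by showing that every sufficiently accurate equilibrium is near an exact one.

**Proposition 2.4 (Spurious Equilibria).** *There is a constant $c_0>0$ such that, for all large even $k$, some $k^{-10}$-smoothed $(k+1)\times k$ game has the following property with probability at least $c_0$. It has a $2^{-c_0k}$-Nash equilibrium at $\ell_\infty$-distance at least $1/(2k)$ from every exact equilibrium.*

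The proposition is proved in Appendix B. The rest of this section proves the theorem.

Put $M=C_0NL/(\sigma\epsilon\delta)$, where $C_0$ is a large absolute constant. We use three small parameters $\theta,\mu,\eta$. They will be fixed negative powers of $M$, and $C_0$ is chosen last so that $\ln(1/\mu)\le M$. We write $a\lesssim b$ for $a\le M^{O(1)}b$, with an absolute exponent that **does not depend on the choice of $\theta,\mu,\eta$**. The Euclidean norm is $|\cdot|$, and $\|X\|_1$ is the entrywise $\ell_1$-norm.

### 2.3 Candidates and Scores

**Definition 2.5 (Candidate).** Let $A_p\subseteq S_p$ be nonempty, and put $d_p=|A_p|-1$ and $D=\sum_pd_p$. The set $A=\bigcup_pA_p$ is **balanced** if $d_p\le D/2$ for all $p$. A **candidate** is a balanced set $A$ together with a mixed profile $z$ that vanishes outside $A$. Strategies in $A$ may have probability zero.

Let $r_p$ be the first element of $A_p$, and call the other $D$ strategies in $A$ **free**. We use $x=(z_j)_{j\text{ free}}$ as coordinates. The indifference conditions and their Jacobian are
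$$F_i(x)=V_i(z)-V_{r_{p(i)}}(z)\quad(i\text{ free}),\qquad J=J(x)=\mathrm DF(x).$$
For $i\notin A$, put $g_i=V_{r_{p(i)}}-V_i$. The **residual** of the candidate is
$$\operatorname{res}=|F(x)|+\sum_{i\notin A}\max(-g_i,0).$$
The **margin** $m_i$ of a strategy is $z_i$ if $i\in A$, and $\max(g_i,0)$ otherwise.

An entry $(i,j)$ is **admissible** if $p(i)\ne p(j)$. A matrix is admissible if all its other entries vanish. In particular, $J$ is admissible. Define
$$h(J)=\max_{X\text{ admissible}}\Big\{\ln|\det(J+X)|-\|X\|_1/\mu\Big\},$$
with $h=0$ when $D=0$. This function is $1/\mu$-Lipschitz in $\|\cdot\|_1$.

We will repeatedly use the fact that each coefficient of a multi-affine polynomial is bounded by the polynomial's largest absolute value on the cube $\{\pm1\}^m$.

**Lemma 2.6 (Regularized Determinant).** *Let $X$ attain $h(J)$, and put $H=(J+X)^{-1}$. For admissible entries $(i,j)$ and $(i',j')$:*

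1. *$|X_{ij}|\le\mu$ and $\mu|H_{ji}|\le1$, with $\mu|H_{ji}|=1$ if $X_{ij}\ne0$;*
2. *$\mu^2|H_{ji}H_{j'i'}-H_{ji'}H_{j'i}|\le e^2$.*

*Moreover, $|h(J)|\le M^3$ if $\|u\|_\infty\le M$ and $\ln(1/\mu)\le M$.*

*Proof.* List the free strategies agent by agent, and shift the list cyclically by $\max_pd_p$. Since $A$ is balanced, this permutation uses only admissible entries. Its monomial has coefficient $\pm1$ in $\det(J+X)$. Placing suitable values $\pm\mu$ on its entries therefore gives $h(J)\ge D\ln\mu-D$. In particular, $J+X$ is invertible at a maximizer.

The claims about $H_{ji}$ are the first-order optimality conditions. Write the determinant as $a+bX_{ij}$. If $X_{ij}\ne0$, then $a$ and $bX_{ij}$ cannot have opposite signs, since otherwise $-X_{ij}$ would do better. Hence $|bX_{ij}|\le|a+bX_{ij}|=|b|\mu$.

By optimality, changing two entries of $X$ by $\pm\mu$ multiplies $|\det(J+X)|$ by at most $e^2$. The coefficient bound then gives (2). Hadamard's inequality gives the upper bound on $h$. ∎

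The **score** of a candidate in the game $u$ is
$$h(J)+\sum_i\min(m_i/\theta,\,3)-\operatorname{res}/\eta-M^5w(u,z).$$
Let $\Phi(u)$ be the maximum score, and call any maximizer a **winner**. By compactness, winners exist and $\Phi$ is continuous.

**Lemma 2.7 (Existence of Good Candidates).** *If $\|u\|_\infty\le M$ and $z^\circ\in E_\zeta(u)$ with $\zeta\le1$, then some candidate has $\operatorname{res}\lesssim\sqrt\zeta$ and $w(u,z)\le w(u,z^\circ)+M^{O(1)}\sqrt\zeta$.*

*Proof.* We first make the usual conversion to a well-supported equilibrium [7]. Move all probability from strategies that are suboptimal by more than $\sqrt\zeta$ to a best response. Each agent moves mass at most $\sqrt\zeta$. Every strategy in the new support is then suboptimal by $\lesssim\sqrt\zeta$. Adding constants to the utilities of these strategies makes the new profile an exact equilibrium of a game $\tilde u$ with $\|\tilde u-u\|_\infty\lesssim\sqrt\zeta$. Let $A$ be its support. If $A$ is balanced, we are done.

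Otherwise $d_p>d':=\sum_{q\ne p}d_q$ for some $p$. Fix the other agents' mixed strategies. The mixtures $z_p$ on $A_p$ under which every $A_q$, $q\ne p$, consists of best responses in $\tilde u$ form a polytope. Since $w(u,\cdot)$ is affine in $z_p$, we can move to a vertex without increasing it. Let this vertex have support size $d+1$.

If $d\le d'$, shrink $A_p$ to a set of size $d'+1$ that contains the support. If $d>d'$, shrink $A_p$ to the support. At a vertex, at least $d$ of the other agents' constraints $V_i\le V_{r_{p(i)}}$ with $i\ne r_{p(i)}$ are tight, so we can add best responses to their sets until $\sum_{q\ne p}d_q=d$.

In both cases $A$ is now balanced and consists of best responses in $\tilde u$. ∎

Apply the lemma with $\zeta=0$ and compare scores. For $\|u\|_\infty\le M$, we obtain
$$|\Phi(u)|\lesssim1,\qquad\text{and every winner has }\operatorname{res}\lesssim\eta.\tag{1}$$

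### 2.4 Isolation

We use three kinds of transformations $\psi_t$ of the space of games. Each is an action of the additive group $\mathbb R^\ell$, with $\ell\in\{1,2\}$.

- **Lowering $i$.** Subtract $t$ from the utility of $p(i)$ at every profile where it plays $i$.
- **Stretching $i'$ away from $i$,** where $p(i)=p(i')=p$. For every $q\ne p$, keep $u_q(i,s_{-p})$ fixed and multiply $u_q(i',s_{-p})-u_q(i,s_{-p})$ by $e^t$.
- **Pivoting about $z_j=x_0$,** where $|x_0|\le3$. Choose a sign and one or two strategies $i$ with $p(i)\ne p(j)$. Add $\pm t_i(\mathbf 1[s_{p(j)}=j]-x_0)$ to the utility of $p(i)$ whenever it plays $i$. This adds $\pm t_i(z_j-x_0)$ to $V_i$.

Fix $\tau=M^{-C_1}$ for a sufficiently large absolute constant $C_1$. A game $u$ is **$(\psi,d)$-improvable** if $\|u\|_\infty\le M$ and the set
$$\{t\in[0,\tau]\times[-\tau,\tau]^{\ell-1}:\ \Phi(\psi_tu)<\Phi(u)+1\}$$
has measure at most $d$.

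**Lemma 2.8 (Isolation).** *For each fixed $\psi$, a smoothed game is $(\psi,d)$-improvable with probability $\lesssim d$.*

*Proof.* By (1), $\lfloor\Phi\rfloor$ takes $\lesssim1$ values on improvable games. Let $B$ be the set of improvable games with one such value. For any game $u$, put $B_u=\{t\in[0,\tau]^\ell:\psi_tu\in B\}$.

For each $t\in B_u$, the points $t'\in B_u$ with $t_1'\ge t_1$ have measure at most $d$. Integrating over $t$ gives $|B_u|^2\le2d|B_u|$, so $|B_u|\le2d$.

On $B$, the map $\psi_{-t}$ moves each game by $\lesssim\tau$, changes the logarithm of the Gaussian density by $\lesssim\tau$, and has Jacobian determinant at least $e^{-N\tau}$. Thus $\mathbb P(\psi_tu\in B)\ge\mathbb P(u\in B)/2$ for $t\in[0,\tau]^\ell$. Integrating again gives $\mathbb P(u\in B)\le4d/\tau^\ell$. ∎

The next lemma says that a candidate can either be corrected or be improved by pivoting. Its key feature is that the exceptional set of parameters is much smaller than the spacing $\rho$ of the grid containing the pivot. This permits a union bound over the grid.

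**Lemma 2.9 (Local Alternative).** *For every $\alpha\ge1$ there is a $\beta=\beta(\alpha)$ with the following property. Suppose that $M\ge\beta$, $\mu\le M^{-\beta}$ and $\|u\|_\infty\le M$. Then every candidate, with $X$ attaining $h(J)$, satisfies (S) or (P).*

**(S)** *$X=0$, and there is a continuous map $y\mapsto\Delta(y)$ on the ball $|y|\le M^\alpha\mu^2$ with*
$$|\Delta(y)|\le M^{-\alpha},\qquad F(x+\Delta(y))=F(x)+y.$$

**(P)** *There are a free strategy $j$, a power of two $\rho\in[\mu^2,1]$, a point $x_0\in\rho\mathbb Z$ with $|x_0-x_j|\le2\rho$, and a set $\mathcal T\subset\mathbb R^D$ as follows. The set $\mathcal T$ is a half-line generated by $\pm e_i$, or a plane spanned by $e_i,e_{i'}$, where $p(i),p(i')\ne p(j)$. For every $t\in\mathcal T$ outside a set of measure $M^{-\alpha}\rho$, some $\Delta$ with $|\Delta|\le M^{-\alpha}$ satisfies*
$$\big|F(x+\Delta)+(x_j+\Delta_j-x_0)\,t-F(x)\big|\le\mu^2\big(1+M^\beta\,\mathbf 1[X\ne0]\big),$$
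$$h\big(J(x+\Delta)+te_j^\top\big)\ge h(J(x))+5.$$

The proof appears in Appendix A.

### 2.5 Proof of Theorem 2.3

We choose absolute constants in the following order.

1. Take $\theta=M^{-\alpha_0}$ with $\alpha_0$ large, and then $\alpha_1$ sufficiently large relative to $\alpha_0$.
2. Let $\beta_1=\beta(\alpha_1)$, and require $\eta=M^{\beta_1+1}\mu^2$.
3. By (1), there is an $\alpha_2\ge\alpha_1$, independent of $\mu$, such that every winner has $\operatorname{res}+\eta\le M^{\alpha_2}\mu^2$.
4. Put $\mu=M^{-\max(\beta_1,\beta(\alpha_2),2\alpha_2)}$. Then every winner has $\operatorname{res}\le\theta$.

The Gaussian tail bound gives $\|u\|_\infty\le M$ except with probability $1/(3M)$. Assume this, and fix a winner.

*Step 1: all margins are at least $\theta$.* Suppose that $i\notin A$ has $m_i<\theta$. Since $g_i\ge-\theta$, lowering $i$ by any $t\in[4\theta,\tau]$ increases its margin term by at least $2$. The residual does not increase, $J$ is unchanged, and the objective term changes by at most $1$. So $u$ is $(\psi,4\theta)$-improvable.

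Suppose instead that $i\in A_p$ has $z_i<\theta$. Let $i'$ be the most likely strategy of $p$, so that $z_{i'}\ge1/M$. Stretch $i'$ away from $i$, and move a fraction $1-e^{-t}$ of its probability to $i$. Every expected utility $V$ keeps its value. The Jacobian becomes $JB$ for a block diagonal matrix $B$ with $\|B-I\|_1\lesssim t$. Using $XB$ in place of $X$ shows that $h$ falls by $\lesssim t$. The objective term also changes by $\lesssim t$, and the probability of $i'$ stays above $3\theta$. For $t\in[6M\theta,\tau]$, the margin term of $i$ gains at least $2$. So $u$ is $(\psi,6M\theta)$-improvable.

There are $\lesssim1$ transformations of these two kinds. By Lemma 2.8, some margin is below $\theta$ with probability $\lesssim\theta$. This is at most $1/(3M)$ for large $\alpha_0$.

*Step 2: the winner satisfies (S).* Apply Lemma 2.9 with $\alpha_1$ if $X\ne0$, and with $\alpha_2$ if $X=0$. Suppose that (P) holds.

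For nonexceptional $t\in\mathcal T$ with $\|t\|_\infty\le\tau$, consider the candidate $x+\Delta$ in the pivoted game. By Step 1 it is a mixed profile, and all its $g_i$ remain positive. Its residual has grown by at most $\eta$. The margin and objective terms together change by at most $3$, while $h$ gains $5$. Hence $u$ is $(\psi,M^{-\alpha_1}\rho)$-improvable.

There are $\lesssim1$ values of $\rho$, and $\lesssim1/\rho$ pivots for each. By Lemma 2.8, this event has probability $\lesssim M^{-\alpha_1}$, which is at most $1/(3M)$. Outside it, the winner satisfies (S). Then $X=0$, so (S) holds with $\alpha=\alpha_2$.

*Step 3: conclusion.* The total failure probability is at most $1/M\le\delta$. Let $\gamma\le\eta^2M^{-C_2}$ for a large absolute constant $C_2$, and take any $z^\circ\in E_{2\gamma}(u)$. Comparing the winner $z$ with the candidate from Lemma 2.7 gives
$$w(u,z)\le w(u,z^\circ)+4M^{-2}.$$

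Let $\|u'-u\|_\infty\le\gamma$. The indifference map of $u'$ is $F+F'$, with $|F'|\le\eta$ on mixed profiles. The continuous map
$$y\mapsto-F(x)-F'(x+\Delta(y))$$
sends the ball in (S) into itself. At a Brouwer fixed point, $F+F'$ vanishes at $x+\Delta(y)$. All margins remain positive, so this point is an exact equilibrium of $u'$. Therefore
$$W(u')\le w(u,z^\circ)+5M^{-2}\le w(u,z^\circ)+\epsilon/2.\tag{2}$$

Taking $u'=u$ in (2) proves the first claim. Taking $z^\circ$ to be a worst equilibrium of $u$ gives $W(u')\le W(u)+\epsilon/2$. Finally, a worst equilibrium of $u'$ lies in $E_{2\gamma}(u)$, so (2) for the game $u$ gives $W(u)\le W(u')+L\gamma+\epsilon/2$. ∎

## 3 Learning Framework

We use the model of [1]. A simulator draws a condition $\chi$ from an unknown distribution and returns utilities $u_p(s;\chi)$, whose expectations form the game $u$. Each utility varies in an interval of length $c\ge1$. Apart from this, the noise is unrestricted. It may be correlated across agents and profiles, and its law may depend on $u$. The **empirical game** $\hat u$ averages the utilities over $m$ independent conditions.

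**Theorem 3.1 (Finite-Sample Bounds for Extremal Equilibria).** *Let the expected game be $\sigma$-smoothed, and let $\gamma$ be as in Theorem 2.3. If*
$$m\ge\frac{c^2\ln(2N/\delta)}{2\gamma^2},$$
*then $|W(\hat u)-W(u)|\le\epsilon$ with probability at least $1-2\delta$.*

*Proof.* Hoeffding's inequality and a union bound give $\|\hat u-u\|_\infty\le\gamma$ with probability at least $1-\delta$, as in [1]. Apply Theorem 2.3(2). ∎

Now let $w$ be welfare, and let $\mathrm{OPT}(u)$ be the maximum welfare of any profile. The price of anarchy is $\mathrm{OPT}(u)/W(u)$ when $W(u)>0$.

**Corollary 3.2 (Learnability of the Price of Anarchy).** *Let $w_0,\epsilon\in(0,1]$. A number of conditions polynomial in $N,c,1/\sigma,1/w_0,1/\epsilon,1/\delta$ suffices for the following to hold with probability at least $1-2\delta$. If $W(u)\ge w_0$, the price of anarchy of $\hat u$ is within a factor $1\pm\epsilon$ of that of $u$. The analogous statement holds for the price of stability.*

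*Proof.* Apply Theorem 3.1 with accuracy $\epsilon w_0/4$. Since $\mathrm{OPT}$ is $n$-Lipschitz, both numerator and denominator have relative error at most $\epsilon/4$. For the price of stability, use the objective $-w$. ∎

## 4 Learning Algorithms

An analyst may not know $\sigma$, or whether the game is smoothed at all. Progressive sampling, which is used in [1], gives a procedure whose correctness requires neither piece of knowledge.

**Algorithm 1 (Certified Progressive Sampling).** For $l=1,2,\dots$:

1. Form $\hat u$ from $m_l=2^l$ fresh conditions, and put $r_l=c\sqrt{\ln(2Nm_l/\delta)/(2m_l)}$.
2. Let $W^-$ and $W^+$ be the infimum and supremum of $W(u')$ over $\|u'-\hat u\|_\infty\le r_l$.
3. If $W^+-W^-\le2\epsilon$, return $(W^-+W^+)/2$.

**Theorem 4.1 (Guarantees of Certified Progressive Sampling).**

1. *For every game, the probability that Algorithm 1 returns a value farther than $\epsilon$ from $W(u)$ is at most $\delta$.*
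2. *For a $\sigma$-smoothed game, with probability at least $1-2\delta$, it stops after drawing $O\big(c^2\gamma^{-2}\ln(cN/(\gamma\delta))\big)$ conditions.*

*Proof.* The box at stage $l$ misses $u$ with probability at most $\delta2^{-l}$. If every box contains $u$, then $W^-\le W(u)\le W^+$ at every stage, which proves (1). If the conclusion of Theorem 2.3 also holds, the algorithm stops no later than the first stage with $2r_l\le\gamma$. Summing the sample sizes proves (2). ∎

**Remark.** For welfare, step 2 can be carried out by quantifier elimination over the reals. We make no claim of computational efficiency.

## 5 Summary and Future Directions

After smoothing, uniform approximation at inverse polynomial accuracy determines the worst and best equilibrium values of any expected-value objective. This resolves, in the smoothed setting, the difficulty with the price of anarchy raised in [1]. It also lets a designer compare polynomially many smoothed mechanisms by their worst exact equilibria.

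Our exponent is absolute, but we have not computed it, and the bound is not a practical sample size. Finding the optimal exponent is open. The bound is polynomial in the size of the normal form, and we do not know whether succinct games admit a bound polynomial in their description length. Finally, Lemma 2.8 uses the smoothness of the Gaussian density. It would be interesting to assume only that the density is bounded.

## Appendix A. Proof of the Local Alternative

Fix $\alpha$, and suppose that no $\beta$ works. Choose a counterexample for each $\beta=1,2,\dots$. Each has $D>0$, since (S) is trivial otherwise. Along this sequence, $M\to\infty$.

Call a quantity

- **bounded** ($\lesssim1$) if it is at most $M^C$ for some constant $C$;
- **negligible** ($\approx0$) if, for every $C$, it is eventually at most $M^{-C}$;
- **substantial** if it is at least $M^{-C}$ for some $C$.

These terms refer to absolute values, and to the largest entry of a vector or matrix. In this appendix, constants may depend on the sequence but not on the index $\beta$. Since $D\le M$, the choice among the usual norms is immaterial. Note that $\mu$ is negligible.

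Any quantity becomes negligible or substantial along a subsequence, and we pass to subsequences finitely many times without comment. It suffices to prove (S), or (P) with a bounded factor in place of $M^\beta$, for all large $\beta$. This will be a contradiction.

### A.1 Rescaling

Let $H=(J+X)^{-1}$. Its rows are indexed by variables and its columns by equations. A subscript $p$ denotes agent $p$'s block, and $-p$ denotes its complement.

If $\mu H$ is bounded, put $K=1$ and $\Lambda_1=\Lambda_2=I$.

Otherwise put $K=\mu\max|H_{ji}|$, so that $1/K\approx0$. We then say that **$K$ is large**. By Lemma 2.6(1), the maximum is attained at some $(j_0,i_0)$ in a diagonal block $(p,p)$. Applying Lemma 2.6(2) to the entries $(i_0,j)$ and $(i,j_0)$ gives $\mu|H_{ji}|\lesssim1/K$ for all $i,j$ outside $p$. Let the diagonal matrix $\Lambda_1$ equal $K$ on $p$ and $1$ elsewhere. Let $\Lambda_2$ equal $1$ on $p$ and $K$ elsewhere.

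In both cases,
$$G=\mu\Lambda_1^{-1}H\Lambda_2\quad\text{is bounded.}$$
Call an admissible entry $(i,j)$ **neutral** if $(\Lambda_2)_{ii}=(\Lambda_1)_{jj}$. If $K=1$, all admissible entries are neutral. If $K$ is large, the neutral entries are those with exactly one index in $p$.

Since $(J+X)_{pp}=0$, block multiplication gives $H_{pp}=-H_{p,-p}(J+X)_{-p,-p}H_{-p,p}$. Thus, when $K$ is large,
$$K\mu\lesssim\|G_{p,-p}\|\lesssim1.\tag{3}$$

Write $\Delta=\mu\Lambda_1\xi$, and define $Q$ by
$$F(x+\Delta)-F(x)+X\Delta=\mu^2\Lambda_2\big(G^{-1}\xi+Q(\xi)\big).\tag{4}$$
Then $Q(0)=0$. For bounded $\xi$, the second derivatives of $Q$ are bounded, and
$$(\mathrm DQ)_{qq}=0,\qquad\|(\mathrm DQ)_{qr}\|\lesssim\sum_{s\ne q,r}|\xi_s|.\tag{5}$$
To see this, recall that $F_q$ is multi-affine in the blocks other than $q$. By (3), $\Delta$ is bounded, and it is negligible outside at most one block, so the second derivatives of $F$ are bounded. Rescaling multiplies $\partial_r\partial_sF_q$ by at most $1$, because at most one of the distinct agents $q,r,s$ is $p$.

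If $t=\mu\hat t$, and $Y$ and $te_j^\top$ are supported on neutral entries, then
$$\frac{\det\big(J(x+\Delta)+X+\mu Y+te_j^\top\big)}{\det(J+X)}=\det\Big(I+G\big(\mathrm DQ(\xi)+Y+\hat te_j^\top\big)\Big).\tag{6}$$

We record one special case. If $K$ is large and $G_{\cdot,-p}\approx0$, then $K\mu\approx0$ by (3), and $X$ vanishes outside the block $(p,-p)$ by Lemma 2.6(1). In that case, as when $K=1$,
$$\xi\text{ bounded}\quad\Longrightarrow\quad\Delta\approx0\ \text{ and }\ |X\Delta|\lesssim\mu^2.\tag{7}$$

### A.2 A fixed-point lemma

**Lemma A.1.** *Let $G'$ and $\xi^0$ be bounded. Suppose that a set $P$ of agents satisfies one of the following.*

- *(I) $P$ is one agent, and $G'\approx0$ outside the block $(P,P)$.*
- *(II) $P$ is two agents, $G'\approx0$ outside $(P,P)$, and $\xi^0_{-P}\approx0$.*
- *(III) $P$ is one agent, $G'_{-P,-P}\approx0$, and $\xi^0_{-P}\approx0$.*

*Then $\xi=\xi^0-G'Q(\xi)$ has a bounded solution, which depends smoothly on $\xi^0$ and vanishes when $\xi^0=0$. At this solution, $R=G'\,\mathrm DQ(\xi)$ satisfies $\det(I+R)-1\approx0$, and $(I+R)^{-1}$ is bounded. The bounds are uniform over families of $\xi^0$ that satisfy the hypotheses uniformly.*

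*Proof.* Let $\nu>0$ be negligible and dominate all the quantities assumed negligible. Consider the convex region
$$|\xi_P|\le M^C,\qquad|(\xi-\xi^0)_{-P}|\le\sqrt\nu.$$

On this region, $R_{P,-P}$ is bounded and the other three blocks of $R$ are $\lesssim\sqrt\nu$. In (I), this follows from $(\mathrm DQ)_{PP}=0$. In (II), (5) gives $\|(\mathrm DQ)_{PP}\|\lesssim\sqrt\nu$. In (III), (5) gives the same bound for all entries of $\mathrm DQ$ outside $(-P,-P)$.

Also, $|(G'Q(\xi))_{-P}|\lesssim\nu$. In (III), this uses $|Q_P|\lesssim|\xi_{-P}|^2$. The $P$-part of $\xi^0-G'Q(\xi)$ differs negligibly from its value at $\xi=\xi^0$. So for a suitable $C$, the region is mapped into its interior.

In the norm $|\xi_P|+\nu^{-1/4}|\xi_{-P}|$, the operator norm of $R$ is $\lesssim\nu^{1/4}$. The map is therefore a contraction, and the eigenvalues of $R$ are negligible. Since $R^2\approx0$, the inverse $(I+R)^{-1}=(I-R)(I-R^2)^{-1}$ is bounded. Smoothness follows from the implicit function theorem. ∎

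### A.3 Pivoting along a curve

Let $(i,j)$ be neutral with $G_{ji}$ substantial, and put
$$v=Ge_i/G_{ji},\qquad G'=G-vG_{j,\cdot}.$$

**Lemma A.2.** *Suppose that $G'$ and $\xi^0=v$ satisfy (I), (II) or (III). If $K$ is large and $p(i)=p$, suppose also that $G_{\cdot,-p}\approx0$. Then (P) holds.*

*Proof.* For $s$ in a bounded range, let $\xi(s)$ solve $\xi=sv-G'Q(\xi)$. Then $\xi'=(I+R)^{-1}v$ and $\xi''$ are bounded. Row $j$ of $G'$ is zero, so $\xi_j(s)=s$. Substitution gives
$$G^{-1}\xi+Q(\xi)=\phi(s)e_i,\qquad\text{where }\phi(s)=\big(s+G_{j,\cdot}Q(\xi)\big)/G_{ji}.$$
Here $\phi(0)=0$ and $\phi''$ is bounded. For a scalar $\hat t$, the matrix determinant lemma gives
$$\det\big(I+G(\mathrm DQ+\hat te_ie_j^\top)\big)=\det(I+R)\,G_{ji}\,\big(\phi'(s)+\hat t\big).\tag{8}$$

Put $d=1+e^6/|G_{ji}|$ and $\lambda=(\Lambda_1)_{jj}=(\Lambda_2)_{ii}$. Let $\rho$ be a power of two in $[M^{\alpha+1}d\mu,\,2M^{\alpha+1}d\mu]$. Choose $x_0\in\rho\mathbb Z$ with $x_0-x_j\in[\rho,2\rho]$, and put $s_0=(x_0-x_j)/(\lambda\mu)$, which is bounded.

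Consider the half-line of $\hat t\ne0$ with the sign of $\phi(s_0)$, taking either sign if $\phi(s_0)=0$. By the intermediate value theorem, each such $\hat t$ has a root $s\in[0,s_0]$ of
$$\phi(s)+\hat t\,(s-s_0)=0.$$
Call $\hat t$ exceptional if some such root has $|\phi'(s)+\hat t|<d$. Let $\kappa=1/(1+\sup|\phi''|)$.

If this root has $s_0-s<\kappa$, then $|\hat t+\phi'(s_0)|\le d+1$. Otherwise $\hat t$ is a value of $\phi(s)/(s_0-s)$ at a point of $[0,s_0-\kappa]$ where its derivative is less than $d/(s_0-s)$ in absolute value. Such values have measure at most $d\max(0,\ln(s_0/\kappa))$. The exceptional $t=\mu\hat te_i$ thus have measure $O(\mu d\ln M)\le M^{-\alpha}\rho$.

For any other $t$, take $\Delta=\mu\Lambda_1\xi(s)$ at the root. By (6) and (8), $h$ gains at least $5$. By (4), the error in (P) is exactly $|X\Delta|$.

It remains to see that $\Delta\approx0$ and $|X\Delta|\lesssim\mu^2$. This is (7), unless $K$ is large and $p(j)=p$. In that case $|\xi|\lesssim s_0\lesssim1/K$, so $|\Delta|\lesssim\mu$. ∎

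### A.4 Pivoting at a fixed profile

In the second construction, we move to a grid point once and use the same profile for all $t$.

**Lemma A.3.** *Alternative (P) holds in each of the following cases.*

- *(a) $K=1$; every $G_{-q,-q}$ is substantial; and, for some substantial row $j$, two columns $i,i'$ outside $p(j)$ contain a substantial $2\times2$ minor.*
- *(b) For some agent $p$, the block $G_{-p,p}$ has a substantial $2\times2$ minor. If $K$ is large, $p$ is the agent fixed in A.1.*
- *(c) $K$ is large and $G_{-p,-p}$ is substantial.*

*Proof.* Choose $j$, a substantial entry $G_{ji_1}$, and $\mathcal T$ as follows.

- In (a), choose any substantial entry of row $j$, and let $\mathcal T$ be spanned by $e_i,e_{i'}$.
- In (b), choose a substantial entry of the minor, and let $\mathcal T$ correspond to the minor's two columns.
- In (c), take $(j,i_1)=(j_0,i_0)$. Let $\mathcal T$ be the half-line generated by $e_i$, where column $i$ contains a substantial entry of $G_{-p,-p}$.

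Let $\rho$ be a power of two in $[M^C\mu^2,2M^C\mu^2]$ in (a) and (b), and in $[M^C\mu,2M^C\mu]$ in (c). The constant $C$ is chosen below. Take $x_0\in\rho\mathbb Z$ within $\rho$ of $x_j$, and put
$$\xi=s\,Ge_{i_1}/G_{ji_1},\qquad s=\frac{x_0-x_j}{\mu(\Lambda_1)_{jj}}.$$
Then $x_j+\Delta_j=x_0$.

We have $|s|\lesssim\mu$ in (a) and (b), and $|s|\lesssim1/K$ in (c). By (3), in every case $\xi\approx0$, $K|\xi|^2\approx0$ and $|\Delta|\lesssim\mu$. Since $(\Lambda_2)_{i_1i_1}=1$, the right side of (4) is $\mu^2$ times a negligible vector. Also $|X\Delta|\lesssim\mu^2$. This proves the first inequality in (P) for every $t$.

Since $\mathrm DQ(\xi)\approx0$, the right side of (6) equals
$$(1+\text{negligible})\cdot\det\big(I+\tilde G(Y+\hat te_j^\top)\big),\qquad\tilde G=(I+G\,\mathrm DQ)^{-1}G,$$
and $\tilde G-G\approx0$. Call $t\in\mathcal T$ exceptional if the displayed determinant is less than $e^8$ in absolute value whenever $Y$ has at most two nonzero entries, all neutral and equal to $\pm1$. For nonexceptional $t$, replacing $X$ by $X+\mu Y$ shows that $h$ gains at least $5$.

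Let $t$ be exceptional, and put $y=\tilde G\hat t$. The coefficients of the determinant in the entries of $Y$ are bounded. Each such coefficient is a minor of $\tilde G$, plus the same minor bordered by row $j$ and column $y$. So these bordered minors are bounded.

Taking $Y=0$ shows that $y_j$ is bounded. Let $q=p(i_1)$. For $j_1$ outside $q$, the entry $(i_1,j_1)$ is neutral, so
$$y_j\tilde G_{j_1i_1}-\tilde G_{ji_1}y_{j_1}$$
is bounded. Hence $y_{-q}$ is bounded. In (b) and (c), this already shows that $\hat t$ is bounded.

In (a), choose a substantial $G_{j_1i_2}$ with $j_1,i_2$ outside $q$. If $G_{ji_2}$ is substantial, the same argument with $i_2$ bounds $y_q$. Otherwise the minor with rows $j,j_1$ and columns $i_1,i_2$ is substantial. For $j_2$ in $q$, place the entries of $Y$ at $(i_1,j_1)$ and $(i_2,j_2)$. Expanding the bordered $3\times3$ minor along $y$ shows that $y_{j_2}$ is bounded. So all of $y$ is bounded, and the substantial minor in columns $i,i'$ shows that $\hat t$ is bounded.

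Thus exceptional $t$ satisfy $|t|\le M^{C'}\mu$, where $C'$ depends only on the bounds for $G$ and not on $C$. Their measure is $\lesssim\mu^2$ in (a) and (b), and $\lesssim\mu$ in (c). Taking $C$ large makes it at most $M^{-\alpha}\rho$. ∎

### A.5 The cases

We first identify when (S) holds. Suppose that all admissible entries of $G$ are negligible, and that $G\approx0$ outside $(P,P)$, where either $P=\{p\}$, or $K=1$ and $|P|=2$. Then $X=0$ by Lemma 2.6(1). For $|y|\le M^\alpha\mu^2$, apply Lemma A.1 with $G'=G$ and $\xi^0=G\Lambda_2^{-1}y/\mu^2$. By (4) and (7), this gives (S).

If $K$ is large and $G_{-p,-p}$ is substantial, Lemma A.3(c) applies. Two cases remain.

**Case 1: $G_{-p,-p}\approx0$ for some agent $p$,** which is the agent of A.1 if $K$ is large.

If $G_{p,-p}$ has a substantial entry, apply Lemma A.2 to it. Since $v_{-p}\approx0$, hypothesis (III) holds.

Otherwise $G_{\cdot,-p}\approx0$, and there are three possibilities.

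- If $G_{-p,p}$ has a substantial $2\times2$ minor, apply Lemma A.3(b).
- If it has a substantial entry but no such minor, apply Lemma A.2 to that entry. The entries of $G'$ are $2\times2$ minors divided by $G_{ji}$, so (I) holds.
- If $G_{-p,p}\approx0$, then (S) holds.

**Case 2: $K=1$ and every $G_{-q,-q}$ is substantial.**

Suppose first that all $2\times2$ minors of $G$ are negligible. Choose a substantial $G_{ji}$, and a substantial $G_{j'i'}$ with $j',i'$ outside $p(i)$. Since $G_{j'i}G_{ji'}-G_{ji}G_{j'i'}\approx0$, the admissible entry $G_{j'i}$ is substantial. Apply Lemma A.2 to it. Here $G'\approx0$, so (I) holds.

Suppose instead that columns $i,i'$ contain a substantial minor, and that Lemma A.3(a) does not apply. By the hypothesis of this case, at least two agents $q,r$ own substantial rows. Each agent who owns a substantial row must own $i$ or $i'$. So we may take $p(i)=q$ and $p(i')=r$, and all rows outside $P=\{q,r\}$ are negligible.

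Now take a column outside $P$. Its minors with column $i$ are negligible, because both columns lie outside $r$. Its minors with column $i'$ are negligible, because both lie outside $q$. Since columns $i,i'$ contain a substantial minor, the column itself is negligible.

Thus $G\approx0$ outside $(P,P)$. If an admissible entry is substantial, apply Lemma A.2 to it, with hypothesis (II). If none is, (S) holds.

Every case gives (S) or (P), which completes the proof of Lemma 2.9. ∎

## Appendix B. Smoothed Games with Spurious Equilibria

*Proof of Proposition 2.4.* In $u^\circ$, both agents have strategies $1,\dots,k$, and each earns $1$ if they match and $0$ otherwise. The row agent has an extra strategy $0$, which pays it $2/k$ and pays the column agent $0$. Let $\sigma=k^{-10}$, and let $Z$ denote the row agent's noise. With probability $1-e^{-\Omega(k^2)}$, all noise entries are at most $k$ in absolute value.

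On this event, for each $T\subset\{1,\dots,k\}$ of size $k/2$, the indifference equations on $T\times T$ have a unique solution $(x^T,y^T)$. Its probabilities on $T$ are $2/k+O(\sigma k)$, and the row agent's utility is
$$v_T=\frac2k+\frac{4\sigma}{k^2}\sum_{a,b\in T}Z_{ab}+O(\sigma^2k^3).$$
The only deviation that can be profitable is strategy $0$. Its gain is
$$g_T=2/k-v_T+\sigma\langle Z_{0,\cdot},y^T\rangle.$$

Suppose that $0<g_T\le\zeta$, so that $(x^T,y^T)\in E_\zeta(u)$. Consider an exact equilibrium within distance $1/(2k)$. No column outside $T$ is a best response, and every row in $T$ is played. Hence the column agent plays $y^T$. But then strategy $0$ is a strict improvement for the row agent, a contradiction. It remains to find such a set $T$.

Call $T$ *typical* if $|v_T-2/k|\le\sigma/\sqrt k$. The Gaussian term in $v_T$ has standard deviation $2\sigma/k$. By Markov's inequality, at least half of the sets are typical with probability $1-o(1)$. Condition on the noise outside row $0$, and assume that this event occurs.

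Each $g_T$ is now Gaussian with standard deviation $(1+o(1))\sigma\sqrt{2/k}$. The correlation of $g_T$ and $g_{T'}$ is $2|T\cap T'|/k+o(1)$. Put $\zeta=2^{-c_0k}$ and $\pi=\zeta\sqrt k/\sigma$.

For typical $T$, the event $0<g_T\le\zeta$ has probability $\Theta(\pi)$. If $|T\cap T'|\le0.4k$, the two events have joint probability $O(\pi^2)$. The remaining pairs form an $e^{-\Omega(k)}$ fraction of all pairs, and each has joint probability $O(\pi)$.

For small enough $c_0$, the number $Y$ of typical sets with $0<g_T\le\zeta$ therefore satisfies $\mathbb EY^2=O((\mathbb EY)^2)$. By Cauchy–Schwarz, $Y>0$ with probability bounded below by a positive absolute constant. ∎
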